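\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assume}[thm]{Assumption}
\newtheorem{exa}[thm]{Example}
\DeclareMathOperator{\prox}{prox}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xo}[1]{x^{\mathrm{opt},#1}}
\newcommand{\Ct}{\widetilde C}

\title{Time-Varying Multi-Objective Optimization:\\ Corrected Tradeoff Regret Bounds with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to follow several changing convex objectives is to take a proximal-gradient step for each and average the results. The main theorem of Shafiei and Marecek states two dynamic regret bounds for this method. We show that both are false, so the theorem has no proof at its stated strength. We then give a short, self-contained proof of corrected bounds for the same algorithm and the same class of problems. Examples show that none of the corrections can be omitted and that the coefficient of the path-length term is sharp. We also give conditions under which the original bounds hold exactly as stated.
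\end{abstract}

\noindent\textbf{Keywords:} Time-varying optimization $\cdot$ Multiple objectives $\cdot$ Dynamic regret $\cdot$ Proximal gradient

\section{Introduction and Preliminaries}

Decisions made from streaming data often have to serve several criteria. A power network balances cost against reliability while its loads move, and a learning system balances the losses of several groups while their data drift. Only a few iterations fit between two arrivals of data. An algorithm is then judged by its \emph{dynamic regret}, the loss it accumulates in excess of the moving optimum.

Shafiei and Marecek \cite{SM} study an algorithm that averages the proximal-gradient steps of the individual objectives. Their main theorem bounds its regret by the initial error, the drift of the function values, and the sum of the squared displacements of the minimizer. In particular, it predicts zero regret when the data are constant and the algorithm starts at the minimizer. But the averaged step can leave that minimizer and never return. We therefore cannot offer a simpler proof of that statement, and we prove a corrected one instead.

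This paper provides:
\begin{itemize}
\item a one-dimensional, strongly convex counterexample to both bounds of \cite{SM} (Proposition~\ref{prop:false});
\item corrected bounds, which need neither a bounded domain nor strong convexity, and which follow from a one-step inequality and a scalar recursion (Theorem~\ref{thm:main});
\item sufficient conditions for the original bounds (Corollary~\ref{cor:original}), and examples that account for the remaining corrections (Examples~\ref{ex:weights}--\ref{ex:conflict}).
\end{itemize}

\section{Related work}

Tanabe et al.\ \cite{TFY} developed proximal-gradient methods for fixed multiple objectives, and Jiang et al.\ \cite{Jiang} studied multi-objective online learning with a Pareto-type regret. Our setting and algorithm are those of \cite{SM}. The first arXiv version of that paper, written with Kungurtsev, states a different bound, which we do not discuss.

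It is known that averaging can change the problem being solved. An average of proximal maps is the proximal map of the proximal average, which generally differs from the arithmetic average \cite{Yu}. In federated optimization, related effects appear as incorrect fixed points \cite{PW}, as the ``curse of primal averaging'' \cite{YZR}, and as an implicit reweighting of the objectives \cite{Wang}. Proposition~\ref{prop:false} and Example~\ref{ex:weights} are small instances of these effects.

For a single objective, path-length bounds go back to Zinkevich \cite{Zink}. Zhang et al.\ \cite{Zhang} obtained bounds by the sum of squared displacements, using several steps per round and conditions such as strong convexity. Corollary~\ref{cor:original}(b) is a result of that type. The closest analysis to ours is that of Ajalloeian et al.\ \cite[Theorem~4]{ASD}, who treat inexact online proximal gradient on compact domains. Kamijima et al.\ \cite{KMT} give per-round bounds of tight order on compact domains and show that the gap can diverge without compactness. Example~\ref{ex:drift} exhibits the same phenomenon.

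Our proof adapts familiar tools, all derived below. Lemma~\ref{lem:step} extends the basic proximal-gradient inequality \cite[Lemma~2.3]{BT} to the averaged step. The potential in Lemma~\ref{lem:round} is standard; see, e.g., \cite[Proposition~3.1]{KMT}. The index shift in \eqref{eq:shift} is used by Zhao and Zhang \cite{ZZ}. Absorbing perturbations into the square root of a potential is in the spirit of Schmidt et al.\ \cite{SLB}.

\section{Problem Formulation}

Let $T\ge2$. At each time $t$ there are $n$ objectives $\phi_{i,t}=f_{i,t}+g_{i,t}$ on $\R^N$. The decision $x^t$ is computed from earlier data and incurs the losses $\phi_{i,t}(x^t)$. Priorities $\alpha_i>0$ with $\sum_i\alpha_i=1$ are fixed in advance; objectives of priority zero are discarded. The hypotheses are those of \cite{SM}.

\begin{assume}[Problem Structure]\label{as:structure}
Each $f_{i,t}:\R^N\to\R$ is convex with an $L_{f_{i,t}}$-Lipschitz gradient. Each $g_{i,t}:\R^N\to(-\infty,\infty]$ is proper, lower semicontinuous and convex. The step sizes $C_i>0$ satisfy $C_iL_{f_{i,t}}\le1$.
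\end{assume}

\begin{assume}[Slow Changes]\label{as:slow}
There is $e\ge0$ such that, for all $i$, $t$ and $x$,
\[
|f_{i,t+1}(x)-f_{i,t}(x)|\le e,\qquad |g_{i,t+1}(x)-g_{i,t}(x)|\le e.
\]
For extended values, $|a-b|\le e$ means $a\le b+e$ and $b\le a+e$.
\end{assume}

\section{The Algorithm and Preliminaries}

\paragraph{Algorithm 1 (from \cite{SM}).}
Given $x^1$, for $t=1,\dots,T$ set $x^{t,0}=x^t$, compute
\[
y^{t,k,i}=\prox_{C_ig_{i,t}}\bigl(x^{t,k-1}-C_i\nabla f_{i,t}(x^{t,k-1})\bigr),
\qquad
x^{t,k}=\sum_i\alpha_i\,y^{t,k,i}
\]
for $k=1,\dots,K_t$, and set $x^{t+1}=x^{t,K_t}$.

\begin{assume}[Sufficient Processing Power]\label{as:power}
There is an integer $K\ge1$ with $K_t\ge K$ for all $t$.
\end{assume}

In \cite{SM}, the initial point minimizes $\phi_{1,1}$. All our examples respect this, while our upper bounds allow any $x^1$. The examples work for every $K$, so it is immaterial whether the inner loop of \cite{SM} is read as taking $K$ or $K+1$ steps.

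We use two sets of quantities, and assume that the minimizers in them exist.

\paragraph{(A) The original quantities.}
Let $\phi_t=\sum_i\alpha_i\phi_{i,t}$, let $\xo{t}$ minimize $\phi_t$, and put
\begin{gather*}
\Reg=\sum_{t=1}^T\bigl[\phi_t(x^t)-\phi_t(\xo{t})\bigr],\qquad
\Reg_i=\sum_{t=1}^T\bigl[\phi_{i,t}(x^t)-\phi_{i,t}(\xo{t})\bigr],\\
W_T=\sum_{t=1}^T\|\xo{t+1}-\xo{t}\|^2,\\
B_0=|\phi_1(x^1)-\phi_1(\xo{T})|+4(T-1)e+\|x^1-\xo{1}\|^2+W_T.
\end{gather*}
The main theorem of \cite{SM} asserts that
\begin{equation}\label{eq:claim}
\Reg\le B_0\qquad\text{and}\qquad \Reg_i\le B_0/\alpha_i.
\end{equation}

\paragraph{(B) The step-weighted quantities.}
Put
\[
\Ct=\sum_i\alpha_iC_i,\qquad h=K\Ct,\qquad
\lambda_i=\frac{\alpha_iC_i}{\Ct},\qquad \psi_t=\sum_i\lambda_i\phi_{i,t}.
\]
Let $z_t$ minimize $\psi_t$ for $t\ge1$, let $z_0=x^1$, and put
\[
p_t=\|z_t-z_{t-1}\|,\qquad P=\sum_{t=1}^{T-1}p_t,\qquad
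A=|\psi_1(x^1)-\psi_1(z_T)|+4(T-1)e.
\]
If the step sizes are equal, then $\lambda_i=\alpha_i$ and $\psi_t=\phi_t$, and we take $z_t=\xo{t}$.

\medskip
It remains to measure the cost of averaging. Fix a step $(t,k)$, suppress $t$, and write $x=x^{t,k-1}$, $y_i=y^{t,k,i}$ and $x^+=x^{t,k}$. The optimality condition of the proximal map says that
\[
s_i:=(x-y_i)/C_i-\nabla f_i(x)\in\partial g_i(y_i).
\]
Hence $D_i:=g_i(x^+)-g_i(y_i)-\langle s_i,x^+-y_i\rangle$ lies in $[0,\infty]$. Define the \emph{averaging defect} of the step, of the round, and of the run by
\[
\delta_{t,k}=\sum_i\lambda_iD_i,\qquad
E_t=\frac1K\sum_{k=1}^{K_t}k\,\delta_{t,k},\qquad
E=\sum_{t=1}^{T-1}E_t.
\]
The defect vanishes if all $g_{i,t}$ are affine, in particular if they are zero. It also vanishes if the points $y_i$ coincide, in particular if $n=1$.

\begin{lem}\label{lem:step}
If $\delta_{t,k}$ and $\psi_t(u)$ are finite, then
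\[
2\Ct\bigl[\psi_t(x^+)-\psi_t(u)-\delta_{t,k}\bigr]\le\|x-u\|^2-\|x^+-u\|^2.
\]
\end{lem}

\begin{proof}
Smoothness and convexity of $f_i$ at $x$, and the subgradient inequality for $g_i$ at $y_i$, give
\begin{align*}
f_i(x^+)-f_i(u)&\le\langle\nabla f_i(x),x^+-u\rangle+\tfrac1{2C_i}\|x^+-x\|^2,\\
g_i(x^+)-g_i(u)-D_i&\le\langle s_i,x^+-u\rangle.
\end{align*}
Add these, multiply by $2\alpha_iC_i=2\Ct\lambda_i$, and sum over $i$. Since $\sum_i\alpha_iC_i(\nabla f_i(x)+s_i)=x-x^+$, the right side becomes
$2\langle x-x^+,x^+-u\rangle+\|x-x^+\|^2=\|x-u\|^2-\|x^+-u\|^2$.
\end{proof}

\section{Main Results}

We first settle the original statement.

\begin{prop}\label{prop:false}
For all $K\ge1$ and $T\ge2$, there is an instance satisfying Assumptions~\ref{as:structure}--\ref{as:power} with
\[
B_0=0,\qquad \Reg=\tfrac12(T-1),\qquad \Reg_1=\tfrac52(T-1).
\]
Thus both inequalities in \eqref{eq:claim} are false, whatever constants multiply the terms of $B_0$.
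\end{prop}

\begin{proof}
On $\R$, take $\alpha_1=\alpha_2=\frac12$, $C_1=C_2=1$, $e=0$ and, for all $t$,
\[
f_{1,t}(x)=\tfrac12x^2,\qquad f_{2,t}(x)=\tfrac12(x-4)^2,\qquad g_{1,t}(x)=g_{2,t}(x)=2|x|.
\]
Both $\phi_{1,t}$ and $\phi_t(x)=\frac12x^2+2(|x|-x)+4$ have the unique minimizer $0$. With $x^1=0$, every term of $B_0$ vanishes. From any point, the two gradient steps land at $0$ and $4$, and the proximal maps send these to $0$ and $2$. Hence $x^t=1$ for all $t\ge2$. Finally, $\phi_t(1)-\phi_t(0)=\frac12$ and $\phi_{1,t}(1)-\phi_{1,t}(0)=\frac52$.
\end{proof}

The instance also refutes parts (a) and (b) of the technical lemma in \cite[Section~5]{SM}, according to which the averaged iteration increases neither the distance to $\xo{t}$ nor $\phi_t$. The following statement replaces \eqref{eq:claim}.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:structure}--\ref{as:power}, Algorithm~1 satisfies
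\begin{equation}\label{eq:main}
\sum_{t=1}^T\bigl[\psi_t(x^t)-\psi_t(z_t)\bigr]\le B:=A+\Bigl(\frac{P}{\sqrt{2h}}+\sqrt E\Bigr)^2.
\end{equation}
Moreover, for each $i$,
\begin{equation}\label{eq:each}
\sum_{t=1}^T\bigl[\phi_{i,t}(x^t)-\phi_{i,t}(z_t)\bigr]\le\frac{B+\Gamma_i}{\lambda_i},
\qquad
\Gamma_i:=\sum_{t=1}^T\sum_{j\ne i}\lambda_j\bigl[\phi_{j,t}(z_t)-\inf\phi_{j,t}\bigr].
\end{equation}
\end{thm}

We may assume that $A$ and $E$ are finite. The domain of $\psi_t$ does not depend on $t$, so all values of $\psi_t$ used below are then finite. Write
\[
q_t=\psi_t(x^{t+1})-\psi_t(z_t)\ge0,\qquad Q=\sum_{t=1}^{T-1}q_t,\qquad b_t=\|x^{t+1}-z_t\|,
\]
so that $b_0=0$. One lemma describes a full round.

\begin{lem}\label{lem:round}
For $1\le t<T$, we have $\;2hq_t+b_t^2\le(b_{t-1}+p_t)^2+2hE_t$.
\end{lem}

\begin{proof}
Let $\Psi_k=2\Ct k\,[\psi_t(x^{t,k})-\psi_t(z_t)]+\|x^{t,k}-z_t\|^2$. Add Lemma~\ref{lem:step} with $u=z_t$ to $k-1$ times Lemma~\ref{lem:step} with $u=x^{t,k-1}$. This gives $\Psi_k\le\Psi_{k-1}+2\Ct k\,\delta_{t,k}$. Therefore
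\[
2hq_t+b_t^2\le\Psi_{K_t}\le\Psi_0+2hE_t,
\]
and $\Psi_0=\|x^t-z_t\|^2\le(b_{t-1}+p_t)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $0\le t<T$, define
\[
V_t=\Bigl(b_t^2+2h\sum_{1\le s\le t}q_s+2h\sum_{t<s<T}E_s\Bigr)^{1/2}\ge b_t.
\]
By Lemma~\ref{lem:round}, $V_t^2\le V_{t-1}^2+2b_{t-1}p_t+p_t^2\le(V_{t-1}+p_t)^2$. Hence
\[
\sqrt{2hQ}\le V_{T-1}\le V_0+P=\sqrt{2hE}+P.
\]
Since $\psi_t$ changes by at most $2e$ per round, we have $\psi_T(z_T)\ge\psi_1(z_T)-2(T-1)e$, and
\begin{equation}\label{eq:shift}
\begin{split}
\sum_{t=1}^T\bigl[\psi_t(x^t)-\psi_t(z_t)\bigr]
&=\psi_1(x^1)-\psi_T(z_T)+\sum_{t=1}^{T-1}\bigl[\psi_{t+1}(x^{t+1})-\psi_t(x^{t+1})\bigr]+Q\\
&\le A+Q.
\end{split}
\end{equation}
This proves \eqref{eq:main}. The objectives $j\ne i$ contribute at least $-\Gamma_i$ to the left side of \eqref{eq:main}, which proves \eqref{eq:each}.
\end{proof}

With equal step sizes, the theorem bounds the regret defined in \cite{SM}. If there is also no defect, the correction to the first bound is to replace a sum of squares by the square of the sum, divided by $2h$.

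\begin{cor}\label{cor:equal}
Suppose that $C_i=C$ for all $i$, so that $h=KC$.
\begin{enumerate}
\item[(a)] If $E=0$, for example if $n=1$ or all $g_{i,t}=0$, then
\[
\Reg\le A+\frac1{2h}\Bigl(\|x^1-\xo{1}\|+\sum_{t=1}^{T-2}\|\xo{t+1}-\xo{t}\|\Bigr)^2.
\]
\item[(b)] If $K_t=K$, each $g_{i,t}$ is $G$-Lipschitz on $\R^N$, and $\|\nabla f_{i,t}\|\le G$ at all inner iterates, then
\[
\Reg\le A+P^2/h+16hG^2T.
\]
\end{enumerate}
\end{cor}

\begin{proof}
Part (a) is \eqref{eq:main}. In (b), $\|s_i\|\le G$, so each $y_i$, and hence $x^+$, lies within $2CG$ of $x$. Thus $D_i\le2G\|x^+-y_i\|\le8CG^2$ and $E\le8hG^2T$. Now use $B\le A+P^2/h+2E$.
\end{proof}

With enough work per round, the original bound can be recovered with its original constants.

\begin{cor}\label{cor:original}
Suppose that $C_i=C$ for all $i$, that $E=0$, and that one of the following holds:
\begin{enumerate}
\item[(a)] $2h\ge T-1$;
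\item[(b)] for some $\gamma>0$, we have $h\ge\frac12+\sqrt{2/\gamma}$ and $\phi_t(x)-\phi_t(\xo{t})\ge\frac\gamma2\|x-\xo{t}\|^2$ for all $x$ and $t$.
\end{enumerate}
Then $\Reg\le B_0$ and $\Reg_i\le(B_0+\Gamma_i)/\alpha_i$. In particular, both parts of \eqref{eq:claim} hold when $\Gamma_i=0$.
\end{cor}

\begin{proof}
Let $S=\sum_{t=1}^{T-1}p_t^2\le\|x^1-\xo{1}\|^2+W_T$. By \eqref{eq:shift} and the argument for \eqref{eq:each}, it suffices to show $Q\le S$. In case (a), Cauchy--Schwarz gives $2hQ\le P^2\le(T-1)S\le 2hS$. In case (b), $\sum_{t<T}b_t^2\le2Q/\gamma$. Summing Lemma~\ref{lem:round} gives
\[
2hQ\le S+2\sum_{t=1}^{T-1}b_{t-1}p_t\le S+2\sqrt{2QS/\gamma}.
\]
If $Q>S$, this forces $2h<1+2\sqrt{2/\gamma}$, a contradiction.
\end{proof}

Theorem~\ref{thm:main} differs from \eqref{eq:claim} in four ways: the defect $E$, the weights $\lambda_i$, the term $P^2/(2h)$, and the term $\Gamma_i$. The defect cannot be omitted, since $A=P=0$ in Proposition~\ref{prop:false}. The following examples treat the other three changes. Each has $N=1$, $K_t=K$ and $E=0$.

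\begin{exa}[The weights]\label{ex:weights}
Take $\alpha_1=\alpha_2=\frac12$, $g_{i,t}=0$, $f_{1,t}=\frac12x^2$ and $f_{2,t}=\frac32(x-4)^2$, with $C_1=1$, $C_2=\frac13$ and $x^1=0$. The two steps land at $0$ and $4$, so for $t\ge2$ we have $x^t=2$, the minimizer of $\psi_t$. However, $\phi_t=(x-3)^2+3$. Thus $\Reg=T+8$ grows linearly although the data are constant, and $B_0=18$.
\end{exa}

\begin{exa}[The path-length term]\label{ex:drift}
Take any number of identical objectives, with any common step size, given by
\[
f_{i,t}=0,\qquad g_{i,t}(x)=\frac vh\,|x-z_t|,\qquad z_t=\min\{t-1,m\}.
\]
Here $0<v\le1$, and $m$ is an integer with $1\le m\le T-1$. Start at $x^1=0$. Each inner step moves by $v/K$ towards $z_t$, stopping if it arrives. Hence $x^t=(t-2)v$ for $2\le t\le m/v+2$. We have
\[
e=\frac vh,\qquad A=\frac vh\bigl(m+4(T-1)\bigr),\qquad B_0=A+m.
\]

First let $v=1/m$ and $T=m^2+2$. Then $P=m$, $A\le9m/h$, and
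\[
\Reg=\frac1{mh}\sum_{j=1}^{m^2+1}\Bigl(\min\{j,m\}-\frac{j-1}m\Bigr)=\frac{m^2-m+2}{2h}.
\]
As $m\to\infty$, we get $\Reg/B_0\to\infty$ and $\Reg/B\to1$. So \eqref{eq:claim} fails by an unbounded factor even for one objective, and the coefficient $1/(2h)$ of $P^2$ is the best possible.

Next let $v=\frac12$ and $m=T-1$. Then
\[
\Reg=\frac1{2h}\sum_{t=2}^T\frac t2=\frac{(T-1)(T+2)}{8h},\qquad
B_0=\frac{(T-1)(8h+20)}{8h}.
\]
So $\Reg>B_0$ whenever $T>8h+18$. The horizon $T\le2h+1$ in Corollary~\ref{cor:original}(a) therefore has the right order.
\end{exa}

This failure is unrelated to averaging. It traces to the inequality $\|a-b\|^2\ge\|a-c\|^2-\|c-b\|^2$ used in \cite{SM}, which is false for $(a,b,c)=(0,1,2)$. The missing cross term is the term $2b_{t-1}p_t$ that $V_t$ absorbs.

\begin{exa}[The individual objectives]\label{ex:conflict}
Take $n=3$, $\alpha_i=\frac13$, $C_i=1$, $g_{i,t}=0$ and $f_{i,t}=\frac12(x-c_i)^2$, where $(c_1,c_2,c_3)=(1,-M,M-1)$. Start at $x^1=1$. Then $\xo{t}=0$ for all $t$, and $x^t=0$ for $t\ge2$. We have $\Reg=\frac12$, $B\le1$ and $B_0=\frac32$, whereas $\Reg_2=M+\frac12$ is arbitrarily large. So $\Gamma_i$ cannot be omitted, even when the first inequality in \eqref{eq:claim} holds. The reason is that another objective can have negative regret.
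\end{exa}

\section{Conclusions}

The tradeoff regret bounds of \cite{SM} do not hold as stated. The averaged method follows the objectives with weights proportional to $\alpha_iC_i$, up to a defect caused by their nonsmooth parts. Once this is accounted for, a regret bound follows from one inequality per step and the recursion $V_t\le V_{t-1}+p_t$. Its path-length coefficient is sharp. We have shown that $E$ and $\Gamma_i$ cannot be dropped, but we do not claim that the dependence on them is optimal.

\end{document}
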